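# QUADRATICS DECIDE WHICH REGULAR PROJECTED CONJUGATE GRADIENT FORMULAS CONVERGE ON CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Projecting the previous direction orthogonally to the gradient, as in the hybrid CG-DESCENT and DPR method of Qu, Liu and Li, turns every conjugate gradient formula into a descent method. We determine which of these methods converge on convex functions under the strong Wolfe line search with $2\delta+\sigma\le1$. The formulas considered are scale invariant, do not use the length of the previous direction or step, reduce to the linear method, and are regular where consecutive gradients agree. For them four properties are equivalent: convergence on all convex functions with Lipschitz gradient and bounded level set; convergence on all strictly convex quadratics from every initial descent direction; convergence on all smooth uniformly convex functions from the steepest descent direction; and one local inequality for the formula. Necessity is proved with closed geodesics of ellipsoids built from finite-gap potentials. We also show that the hybrid method and CG-DESCENT, without restarts, satisfy the complexity bounds of gradient descent on these convex functions, up to constants.

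**Key words:** *Unconstrained optimization, conjugate gradient method, convex function, global convergence, closed geodesic*

**Mathematics Subject Classification:** *90C30, 90C25, 65K05*

## 1 Introduction

Consider the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ has gradient $g$. A conjugate gradient method takes steps $x_{k+1}=x_k+\alpha_kd_k$, and builds $d_k$ from $g_k$, $d_{k-1}$ and a parameter $\beta_k$. We study the projected direction

$$d_k=-g_k+\beta_kP_kd_{k-1},\qquad P_k=I-\frac{g_kg_k^T}{\|g_k\|^2}, \tag{1.2}$$

used by Cheng [2] and by Zhang and Zhou [21]. It satisfies $g_k^Td_k=-\|g_k\|^2$ for every $\beta_k$. With exact line searches it is the classical direction $-g_k+\beta_kd_{k-1}$.

Put $y_{k-1}=g_k-g_{k-1}$ and

$$u_k=\log\frac{\|g_k\|}{\|g_{k-1}\|},\qquad \phi_k=\angle(g_k,g_{k-1})\in[0,\pi],\qquad r_k=\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}.$$

The classical parameters and their hybrids have the form

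$$\beta_k=b(z_k,r_k),\qquad z_k=(u_k,\phi_k). \tag{1.3}$$

We call $b$ a *formula*. The Fletcher-Reeves, Polak-Ribière-Polyak, Dai-Yuan and Hestenes-Stiefel formulas are

$$b^{FR}=e^{2u},\quad b^{PRP}=e^{2u}-e^u\cos\phi,\quad b^{DY}=\frac{b^{FR}}{1+r},\quad b^{HS}=\frac{b^{PRP}}{1+r}.$$

The CG-DESCENT formula [9] and the DPR formula [20] are

$$b^N=b^{HS}-\frac{2r|e^{u+i\phi}-1|^2}{(1+r)^2},\qquad b^{DPR}=b^{PRP}-Cr|e^{u+i\phi}-1|^2.$$

Qu, Liu and Li [19] combined (1.2) with $b^{HZPR}=\max\{0,\min\{b^N,b^{DPR}\}\}$ and proved that $\liminf\|g_k\|=0$ under the strong Wolfe line search. Since (1.2) supplies descent for every formula, their work raises the question of exactly which formulas converge.

Many sufficient conditions are known. For general functions the main ones are due to Al-Baali [1] and to Gilbert and Nocedal [8]; see also [4]. Dai and Yuan [5] gave a general condition on the sequence of parameters. For uniformly convex functions, convergence was proved for PRP with exact searches [15] and for CG-DESCENT [9]. On the negative side, Powell showed that FR can take long sequences of tiny steps [17] and that PRP can cycle on a nonconvex function [18]. Crowder and Wolfe [3] and Powell [16] studied quadratics with an arbitrary initial direction, as a model of a method that enters a quadratic region without a restart. We know of no published condition on the formula that is both necessary and sufficient for convex functions.

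In this paper we prove that, for formulas satisfying Assumption (B) below and Wolfe constants with $2\delta+\sigma\le1$, the following is such a condition.

**Condition (C).** There are real constants $\theta$ and $C$ such that

$$b(z,r)\le 1+\theta u+C|z|^2\qquad\text{for all small } z=(u,\phi)\text{ and all }|r|\le\sigma. \tag{1.4}$$

Sufficiency is a short argument, and the main work is necessity. If (C) fails, even only in narrow sectors of $z$, then the method fails on a *strictly convex quadratic* from some initial descent direction. It also fails from $d_0=-g_0$ on a $C^\infty$ uniformly convex function. Within this class of formulas, the model of [3, 16] is therefore a complete test for convergence on convex functions. The failing iterates approach a closed geodesic of an ellipsoid, which we design for the given formula using the correspondences of Moser [13] and Knörrer [11].

We also prove the complexity bounds $O(1/\epsilon)$ for convex functions and $O((L/\mu)\log(1/\epsilon))$ for uniformly convex functions, for a class that includes HZPR and CG-DESCENT. For comparison, the bound of Das Gupta, Freund, Sun and Taylor [6] for PRP with exact searches is $O((L/\mu)^2\log(1/\epsilon))$.

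Section 2 contains the positive results. Section 3 proves necessity and the main theorem, Theorem 3.6. Section 4 applies the criterion.

## 2 Algorithm and Convergence Analysis

**Assumption (A)**

(A1) $f$ is convex and the level set $\Omega=\{x\mid f(x)\le f(x_0)\}$ is bounded.

(A2) The gradient of $f$ is Lipschitz continuous on $R^n$ with constant $L$.

We fix a minimizer $x^*$ and put $F_k=f(x_k)-f(x^*)$ and $B=\max_{x\in\Omega}\|x-x^*\|$. Then

$$F_k\le B\|g_k\|,\qquad \|g_k\|^2\le 2LF_k,\qquad F_k\le LB^2/2. \tag{2.1}$$

Fix $0\le\sigma<1$ and $0<\delta<1$. For a formula $b$, put $b_0(r)=b(0,r)$ and $m=\max_{|r|\le\sigma}b_0(r)$.

**Assumption (B)**

(B1) $b=e^{2u}$ when $\phi=\pi/2$ and $r=0$.

(B2) $b$ is Lipschitz continuous for small $z$ and $|r|\le\sigma$, and $b_0>-1$.

(B3) If $m=1$, then $\mathcal I=\{r\in[-\sigma,\sigma]\mid b_0(r)=1\}$ is an interval or a point, the derivatives $\psi_r(z)=\lim_{h\downarrow0}(b(hz,r)-1)/h$ exist for $r\in\mathcal I$, and $\psi=\sup_{r\in\mathcal I}\psi_r$ satisfies
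$$b(z,r)\le1+\psi(z)+O(|z|^2)\quad\text{uniformly for }|r|\le\sigma.$$

Condition (B1) says that the formula reduces to that of the linear method. Condition (B3) is void unless $m=1$. It holds for every formula built from $u$, $\phi$ and $\|y_{k-1}\|/\|g_{k-1}\|$ by smooth operations, maxima and minima. Indeed, these operations preserve expansions of the form "constant + positively homogeneous term + $O(|z|^2)$".

**Algorithm 2.1.**

**Step 0:** Choose $x_0$ and $d_0$ with $g_0^Td_0=-\|g_0\|^2$. Set $k=0$.

**Step 1:** If $g_k=0$, stop. Otherwise find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{2.2}$$
$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{2.3}$$

**Step 2:** Increase $k$ by one. If $g_k\ne0$, compute $d_k$ from (1.2) and (1.3). Return to Step 1.

A *run* is an infinite sequence generated in this way. Every descent direction can be scaled to satisfy Step 0. We write

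$$D_k=\frac{\|d_k\|}{\|g_k\|}\ge1,\qquad \rho_k=\frac{\|y_k\|}{\min\{\|g_k\|,\|g_{k+1}\|\}}.$$

Then $e^{|u_{k+1}|}\le1+\rho_k$ and $\phi_{k+1}\le\pi\rho_k/2$, so $|z_{k+1}|\le2\rho_k$.

**Lemma 2.2.** *Under Assumption (A),*

$$\frac{(1-\sigma)^2\|g_k\|^4}{\|d_k\|^2}\le\|y_k\|^2\le\frac{2L}{\delta}(F_k-F_{k+1}), \tag{2.4}$$
$$\|d_{k+1}\|^2\le\|g_{k+1}\|^2+\beta_{k+1}^2\|d_k\|^2. \tag{2.5}$$

*This remains true if (2.3) is replaced by the standard Wolfe condition $r_{k+1}\ge-\sigma$, or if (2.2) and (2.3) are replaced by an exact search.*

*Proof.* The left inequality in (2.4) follows from $y_k^Td_k\ge(1-\sigma)\|g_k\|^2$. By [14, Theorem 2.1.5],

$$f(x_{k+1})\ge f(x_k)+\alpha_kg_k^Td_k+\|y_k\|^2/(2L),$$

and (2.2) gives the right inequality. For an exact search, use the same result with the two points interchanged. Inequality (2.5) holds because the two terms in (1.2) are orthogonal. □

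**Theorem 2.3.** *If (A), (B2) and (C) hold, then every run satisfies $F_k\to0$ and $g_k\to0$.*

*Proof.* Suppose that $\inf\|g_k\|>0$. The gradients are bounded by (2.1), and $\sum|z_k|^2<\infty$ by (2.4). By (B2) and (C), there is $k_0$ such that $|\beta_k|\le\exp(\theta u_k+C|z_k|^2)$ for $k>k_0$. Hence the products

$$\prod_{i=j+1}^k|\beta_i|\le\Big(\frac{\|g_k\|}{\|g_j\|}\Big)^\theta\exp\Big(|C|\sum_i|z_i|^2\Big),\qquad k\ge j\ge k_0,$$

are uniformly bounded. Now (2.5) gives $\|d_k\|^2=O(k)$, whereas (2.4) gives $\sum\|d_k\|^{-2}<\infty$. This is a contradiction, so $\liminf\|g_k\|=0$. Since $F_k$ decreases, (2.1) completes the proof. □

The next theorem uses only an upper bound on the parameters.

**Theorem 2.4.** *Assume (A), and use any of the line searches in Lemma 2.2. Suppose that for some $0<\bar m<1$ and $K>0$,*

$$|\beta_{k+1}|\le\bar m(1+\rho_k)^K\quad\text{for all }k. \tag{2.6}$$

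*Then there is $C_1$, depending only on $\bar m,K,\delta,\sigma$, such that whenever $g_N\neq0$,*

$$N\le C_1\Big(\frac{LB^2}{F_N}+\log D_0\Big). \tag{2.7}$$

*If $f$ is uniformly convex with modulus $\mu$, then also*

$$N\le C_1\Big(\frac L\mu\log\frac{F_0}{F_N}+\log D_0\Big). \tag{2.8}$$

*Proof.* By (2.4), $1/D_k\le\rho_k/(1-\sigma)$. Therefore (2.5) gives

$$\frac{D_{k+1}^2}{D_k^2}\le\frac{\rho_k^2}{(1-\sigma)^2}+\bar m^2(1+\rho_k)^{2K+2}\le\bar m(1+\rho_k^2)^{K_1}.$$

A suitable $K_1$ exists because the middle expression is less than $\bar m$ for small $\rho_k$ and grows polynomially. Multiplying these inequalities and using $D_N\ge1$, we obtain

$$N\log\frac1{\bar m}\le K_1\sum_{k<N}\log(1+\rho_k^2)+2\log D_0. \tag{2.9}$$

Put $t=F_k/F_{k+1}-1$ and $\Lambda=2LB^2/(\delta F_{k+1})$. By (2.1) and (2.4), $\rho_k^2\le\Lambda t$ and $t\le\Lambda$. Since $\log(1+\Lambda^2)\le\Lambda$,

$$\log(1+\rho_k^2)\le\Lambda\min\{t,1\}\le\frac{2\Lambda t}{1+t}=\frac{4LB^2}{\delta}\Big(\frac1{F_{k+1}}-\frac1{F_k}\Big).$$

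Inserting this in (2.9) proves (2.7).

In the uniformly convex case $\|g_j\|^2\ge2\mu F_j$, so $\rho_k^2\le Lt/(\mu\delta)$. Bernoulli's inequality gives $\log(1+\rho_k^2)\le\frac{L}{\mu\delta}\log(F_k/F_{k+1})$, and (2.8) follows. □

Under (2.3), the bound (2.6) holds for every formula that satisfies (B2), has $m<1$, and obeys $|b|\le K'e^{K'|u|}$ for some $K'$.

**Corollary 2.5.** *Under (A) and the standard Wolfe line search, with $d_0=-g_0$, the HZPR method and the CG-DESCENT method $d_k=-g_k+\beta_k^Nd_{k-1}$ satisfy (2.7), and (2.8) in the uniformly convex case, with $\log D_0=0$.*

*Proof.* For $r\ge-\sigma$ we have

$$0\le b^{HZPR}\le|b^N|\le\frac{\rho(1+\rho)}{1-\sigma}+\frac{2\rho^2}{(1-\sigma)^2},$$

which implies (2.6). In CG-DESCENT the vector $\beta_k^Nd_{k-1}$ does not depend on the scale of $d_{k-1}$, and $c_k=-g_k^Td_k/\|g_k\|^2\ge7/8$ by [9]. Hence the directions $d_k/c_k$ satisfy (1.2) with parameter $b^N/c_k$, and (2.6) holds again. □

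## 3 Divergence Analysis

Throughout this section we assume (B) and $2\delta+\sigma\le1$.

**Lemma 3.1.** *If (C) fails, then either $m>1$, or $m=1$ and there are $r_\pm\in\mathcal I$, points $z_\pm=(u_\pm,\phi_\pm)$ and positive weights $\omega_\pm$ with sum one such that*

$$u_-<0<u_+,\qquad\phi_\pm>0,\qquad u_\pm^2+2\phi_\pm^2=1,$$
$$\omega_+u_++\omega_-u_-=0,\qquad\omega_+\psi_{r_+}(z_+)+\omega_-\psi_{r_-}(z_-)>0. \tag{3.1}$$

*Proof.* Condition (C) holds if $m<1$, so let $m=1$. The function $\psi$ is continuous by (B2). Put

$$\theta_+=\sup_{u>0,\ \phi>0}\psi(z)/u,\qquad\theta_-=\inf_{u<0,\ \phi>0}\psi(z)/u.$$

If $\theta_+\le\theta_-$, then both are finite and $\psi\le\theta_+u$, so (B3) gives (C). Otherwise there are $z_\pm$ and $r_\pm$ with $\psi_{r_+}(z_+)/u_+>\psi_{r_-}(z_-)/u_-$. Normalize $z_\pm$ by homogeneity and take $\omega_\pm$ proportional to $|u_\mp|$. □

We need a geodesic along which the gradient changes alternately as $z_+$ and as $z_-$ prescribe. We use the following facts about the Hill equation

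$$-\ddot\chi+q(t)\chi=\lambda\chi, \tag{3.2}$$

where $q$ is real and $T$-periodic. The potential $q$ is called *finite-gap* if the spectrum consists of finitely many disjoint bands $[\lambda_0,\lambda_1],\dots,[\lambda_{2J},\infty)$.

(F1) Finite-gap potentials are smooth. They are dense in every Sobolev space $H^s$, $s=0,1,\dots$, of real $T$-periodic functions [10, 12].

(F2) For a finite-gap potential there are functions $\mu_i(t)\in[\lambda_{2i-1},\lambda_{2i}]$, $1\le i\le J$, with $q=\sum_{i=0}^{2J}\lambda_i-2\sum_{i=1}^J\mu_i$. If $\lambda=\lambda_0$ or $\lambda$ is interior to a band, then (3.2) has a complex solution with

$$\chi(t+T,\lambda)=e^{i\vartheta(\lambda)}\chi(t,\lambda),\qquad|\chi(t,\lambda)|^2=\prod_{i=1}^J|\lambda-\mu_i(t)|.$$

The real function $\vartheta$ is continuous and strictly monotone inside each band. The solution $\chi(\cdot,\lambda_0)$ may be taken to be the positive periodic ground state. See [7, 13].

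**Lemma 3.2.** *Let $U$ be a smooth $1$-periodic function with mean zero and $|U|<1$, and put $Z=(U,\sqrt{(1-U^2)/2})$. For every $\epsilon>0$ there are $T>0$, a positive definite matrix $A$ and a closed geodesic of the ellipsoid $x^TAx=1$ with the following property. It has a regular parametrization $x(t)$, with period a multiple of $T$, for which $g=Ax$ and $\eta=g/\|g\|$ satisfy*

$$\Big|\Big(\frac d{dt}\log\|g\|,\ \|\dot\eta\|\Big)-Z(t/T)\Big|\le\epsilon\quad\text{for all }t. \tag{3.3}$$

*Proof.* Let $T$ be large. The implied constants depend only on $U$.

*The potential.* Put $q_0=U(t/T)^2-U'(t/T)/T$. For this potential and $\lambda=0$, equation (3.2) has the positive periodic solution $\exp(-\int_0^tU(s/T)\,ds)$. So the spectrum starts at $0$.

By (F1), approximate $q_0$ in $C^2$ by a finite-gap potential, and subtract a small constant so that $\lambda_0=0$. The lowest periodic eigenvalue is simple, so the ground state depends continuously, in $C^1$, on the potential. We obtain a finite-gap potential $q$ with ground state $\chi_0$ such that

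$$q=U(t/T)^2+O(T^{-1}),\quad\frac{\dot\chi_0}{\chi_0}=-U(t/T)+O(T^{-1}),\quad\dot q=O(T^{-1}),\quad\ddot q=O(T^{-2}). \tag{3.4}$$

*The gaps have total length $G<1$.* Put $c=(1+\max U^2)/2<1$ and let $\lambda\ge c$. Then $\kappa=\sqrt{\lambda-q}$ is comparable to $\sqrt\lambda$. The substitution $\chi=\kappa^{-1/2}\tilde\chi$, $ds=\kappa\,dt$ turns (3.2) into

$$\frac{d^2\tilde\chi}{ds^2}+(1+W)\tilde\chi=0,\qquad W=\kappa^{-3/2}\frac{d^2}{dt^2}\kappa^{-1/2}=O(T^{-2}\lambda^{-2}).$$

The period in $s$ is $\Theta(\lambda)=\int_0^T\kappa\,dt$, and $\Theta\asymp T\sqrt\lambda$, $\Theta'\asymp T/\sqrt\lambda$. By Gronwall's inequality, the monodromy matrix differs from a rotation through $\Theta$ by $O(T^{-1}\lambda^{-3/2})$.

If $\lambda$ lies in a gap, this matrix has a real eigenvector, and hence $\sin\Theta=O(T^{-1}\lambda^{-3/2})$. Thus $|\Theta-j\pi|=O(T^2j^{-3})$ for an integer $j\asymp T\sqrt\lambda$. For each $j$, these $\lambda$ form a set of measure $O(j^{-2})$. Only integers $j$ exceeding a fixed multiple of $T$ occur. Therefore $G\le c+O(T^{-1})<1$.

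*The normal vector.* Choose $a_j$ interior to the $j$th band, $0\le j\le J$, and put $E=2\sum a_j-\sum\lambda_i$. The possible values of $E$ fill $(G,\infty)$. So we can arrange that $|E-1|\le1/T$ and that every $\vartheta(a_j)$ is a rational multiple of $\pi$. On $\mathbb C^{J+1}=R^{2J+2}$ define

$$A=\operatorname{diag}(a_0,\dots,a_J),\qquad\eta_j(t)=\chi(t,a_j)\prod_{l\ne j}|a_j-a_l|^{-1/2}.$$

Then $A$ is positive definite, $\eta$ is periodic, and $\ddot\eta=(q-A)\eta$. The $a_j$ and $\mu_i$ interlace, so partial fractions give

$$\sum_j\frac{|\eta_j|^2}{\lambda-a_j}=\frac{\prod_i(\lambda-\mu_i)}{\prod_j(\lambda-a_j)}. \tag{3.5}$$

Expanding at infinity, we find $\|\eta\|=1$ and $\eta^TA\eta=\sum a_j-\sum\mu_i$. Hence, by (F2),

$$\|\dot\eta\|^2=-\eta^T\ddot\eta=\eta^TA\eta-q=(E-q)/2. \tag{3.6}$$

Putting $\lambda=0$ in (3.5) shows that $\eta^TA^{-1}\eta=\chi_0^2$, after multiplying $\chi_0$ by a positive constant.

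*The geodesic.* Put $x=A^{-1}\eta/\chi_0$. Then $x^TAx=1$ and $g=\eta/\chi_0$. The tangent vector

$$\chi_0^2\dot x=A^{-1}(\chi_0\dot\eta-\dot\chi_0\eta)$$

is nonzero by (3.6). Its derivative is $-\chi_0\eta$, which is normal to the ellipsoid. So $x$ is a geodesic. Finally, (3.3) follows from (3.4) and (3.6). □

The passage from $q$ to $\eta$ is the correspondence of [13], and that from $\eta$ to $x$ is the one of [11]. The bound $G<1$ is what allows us to prescribe the profile (3.3).

We now describe one step on $Q(x)=\frac12x^TAx$. Write $d=-g+v/\tau$, where $\tau>0$ and $\xi=(x,v)$ lies in the manifold

$$\mathcal M=\{(x,v)\mid x\ne0,\ \|v\|=1,\ v^TAx=0\}.$$

For $|r|\le\sigma$, the step with slope ratio $r$ is

$$x^+=x+h(v-\tau g),\qquad h=\frac{(1+r)\tau\|g\|^2}{(v-\tau g)^TA(v-\tau g)}.$$

It lowers $Q$ by $\frac{1-r}2\alpha\|g\|^2$, so (2.2) holds. Let $\xi$ range over a compact set and let $\tau$ be small. Then $h\asymp\tau$, and

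$$P^+(v-\tau g)=v-(1+r)\tau g+O(\tau^2).$$

This vector has norm $1+O(\tau^2)$. Provided that the next parameter $\beta$ is positive, it follows that

$$\xi^+=\xi+hV(\xi)+O(h^2),\qquad z=h\zeta(\xi)+O(h^2),\qquad\tau^+=\frac\tau\beta\,(1+O(h^2)), \tag{3.7}$$

where

$$V=\Big(v,\ -\frac{v^TAv}{\|g\|^2}g\Big),\qquad\zeta=\Big(\frac{g^TAv}{\|g\|^2},\ \frac{\|PAv\|}{\|g\|}\Big).$$

The field $V$ generates the geodesic flow of the level sets of $Q$. The vector $\zeta$ is the pair of derivatives in (3.3), taken with respect to arc length.

**Lemma 3.3.** *If (C) fails, there is a run on a strictly convex quadratic with $\inf\|g_k\|>0$ and $\|d_k\|\to\infty$. If $m=1$, it also has $z_k\to0$ and $\beta_k\to1$.*

*Proof.* If $m>1$, take $A=I$ in $R^2$, $\|x_0\|=1$, a fixed $r$ with $b_0(r)=m$, and a small $\tau_0$. Induction with (3.7) gives

$$\tau_{k+1}\le\frac{2\tau_k}{1+m},\qquad\xi_k=\xi_0+O(\tau_0), \tag{3.8}$$

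which proves the assertion. From now on let $m=1$.

*Step 1: a geodesic along which the direction grows.* Let $K\ge1$ be a Lipschitz constant in (B2). Take the $1$-periodic step function with values $u_\pm$ on intervals of lengths $\omega_\pm$. Mollify it to obtain a function $U$ of mean zero that equals $u_\pm$ on intervals $J_\pm$ of lengths $\omega_\pm-\epsilon$. Apply Lemma 3.2. Since $\mathcal I$ is connected, there is a continuous $T$-periodic function $r(t)\in\mathcal I$ that equals $r_\pm$ on $TJ_\pm$.

For small $h>0$ and $|z-hZ(t/T)|\le2\epsilon h$ we have

$$\frac1h\log b(z,r(t))\ge\begin{cases}\psi_{r_\pm}(z_\pm)-3K\epsilon,&t\in TJ_\pm\pmod T,\\-3K,&\text{otherwise.}\end{cases}$$

By (3.1), the right side has positive mean if $\epsilon$ is small. Replace it by a smaller smooth function of positive mean, and change to the arc length $s$. We obtain a periodic orbit $\xi_*(s)$ of $V$, a smooth periodic function $\Gamma$ of mean $2\bar\Gamma>0$, and $\epsilon'>0$ such that

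$$\log b(z,r(s))\ge h\Gamma(s)\quad\text{if }0<h\le\epsilon'\text{ and }|z-h\zeta(\xi_*(s))|\le\epsilon'h. \tag{3.9}$$

*Step 2: coordinates.* By Floquet's theorem, the linearized flow along $\xi_*$ is $\Phi(s)e^{sH_0}$, where $H_0$ is real and $\Phi$ is periodic with twice the period of $\xi_*$. Using the exponential map of $\mathcal M$, write $\xi=\exp_{\xi_*(s)}(\Phi(s)X)$. In these coordinates the flow is $X'=H_0X+O(|X|^2)$.

Run the algorithm with the slope ratio $r(s)$, and update an auxiliary clock by $s^+=s+h$, $s_0=0$. While $X$ and $\tau$ are small, (3.7) and (3.9) give

$$X^+=X+hH_0X+O(h|X|^2+h^2),\qquad\log\tau^+\le\log\tau-h\Gamma(s)+O(h^2).$$

Let $S$ be a periodic function with $S'=\Gamma-2\bar\Gamma$. Then $\tau e^{S(s)+\bar\Gamma s}$ does not increase, so

$$\tau=O(\tau_0e^{-\bar\Gamma s}). \tag{3.10}$$

Choose $0<\nu<\bar\Gamma$ so that $H=H_0+\nu I$ has no eigenvalue on the imaginary axis, and put $Y=e^{\nu s}X/\sqrt{\tau_0}$. For $Y$ in a fixed bounded set, (3.10) gives

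$$Y^+=Y+h(HY+e),\qquad e=O(\sqrt{\tau_0}). \tag{3.11}$$

Here $h$, $\tau^+$ and $e$ are continuous functions of $(s,\tau,Y)$.

*Step 3: an orbit that stays near the geodesic.* Split $Y=(Y^{\rm s},Y^{\rm u})$ along the stable and unstable subspaces of $H$. In adapted Euclidean norms, for small $h$, the map $I+hH$ on the first subspace and its inverse on the second have norm at most $1-ch$, with $c>0$.

Let $\mathcal B$ be the product of the two unit balls. Extend (3.11) to all $Y$ by evaluating $h$, $\tau^+$ and $e$ at the nearest point of $\mathcal B$. The bound (3.10) holds for the extended system. Take $\tau_0$ so small that both components of $e$ have norm at most $c$.

Start with $Y_0^{\rm s}=0$. Then $|Y^{\rm s}_k|\le1$ for all $k$. For given $N$, the equation $Y^{\rm u}_N=0$ reads

$$Y_0^{\rm u}=-\sum_{k<N}h_k\prod_{j\le k}(I+h_jH)^{-1}e_k^{\rm u}.$$

The right side is a continuous function of $Y_0^{\rm u}$. Its norm is at most $\sum_kch_k\prod_{j\le k}(1-ch_j)\le1$. Brouwer's theorem gives a solution, and backward induction from $Y_N^{\rm u}=0$ gives $|Y_k^{\rm u}|\le1$ for $k\le N$.

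A limit point of these initial values, as $N\to\infty$, yields an orbit that remains in $\mathcal B$. This orbit is a true run. It stays near $\xi_*$, so $\inf\|g_k\|>0$. Moreover $\tau_k\to0$: this follows from (3.10) if $s_k\to\infty$, and from $h_k\to0$ otherwise. The remaining assertions follow from (3.7) and $r_k\in\mathcal I$. □

It remains to reach such a run from the steepest descent direction. Put $p_k=d_k/\|g_k\|^2$. Then (1.2) becomes

$$g_k^Tp_k=-1,\qquad p_k=\gamma_kp_{k-1}-(1+\gamma_kr_k)\frac{g_k}{\|g_k\|^2},\qquad\gamma_k=e^{-2u_k}b(z_k,r_k). \tag{3.12}$$

Conversely, if $\gamma_k\ne0$, then (3.12) implies $g_k^Tp_{k-1}=r_k$ and (1.2). So we may construct gradients and directions backwards, and choose the points afterwards. By (B1), $\gamma_k=1$ when $\phi_k=\pi/2$ and $r_k=0$.

Denote the run of Lemma 3.3 by bars. Embed it in $R^{n+2}$, adding half the squares of the two new coordinates to $Q$. Put $\bar\sigma=(1+\sigma)/2$. Call a vector $g$ *admissible* if

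$$\sup_{k\ge1}\big[Q(\bar x_0)+g^T(\bar x_k-\bar x_0)-Q(\bar x_k)\big]<0.$$

**Lemma 3.4.** *If (C) fails, the run of Lemma 3.3 can be chosen with the following property. For every $\epsilon>0$ there are pairs $(g_j,p_j)$, $0\le j\le M$, that satisfy (3.12) with $|r_j|\le\sigma$ and $\gamma_j>0$, and*

(i) *$p_0=-g_0/\|g_0\|^2$ and $(g_M,p_M)=(\bar g_0,\bar p_0)$;*

(ii) *$g_k^Tp_j>-\bar\sigma$ for $0\le j<k\le M$;*

(iii) *$g_1,\dots,g_{M-1}$ are admissible, and either $g_0$ is admissible or $\|p_0\|<\epsilon$.*

*Proof.* Put $w=\bar p_0+\bar g_0/\|\bar g_0\|^2$, which is orthogonal to $\bar g_0$.

If $m>1$, take $M=1$, $p_0=w$ and $g_0=-w/\|w\|^2$. Then (i) and (ii) hold. By (3.8), $g_0^T\bar p_j\le-1+O(\tau_0)<-\bar\sigma$ for all $j$. A step $t\bar p_j$ of the run lowers $Q$ by at most $\bar\sigma t$, so $g_0$ is admissible.

From now on let $m=1$.

*Step 1: supporting vectors.* Put $\nu(\kappa)=\bar g_0-\kappa w/\|w\|^2$. We claim that for fixed $\kappa>-1$, once enough initial terms of the run have been discarded,

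$$\sup_{k\ge1}\ \nu(\kappa)^T(\bar x_k-\bar x_0)<0. \tag{3.13}$$

Fix $k_0$. As more terms are discarded, $\|w\|\to\infty$, and for $j\le k_0$ we have $\bar g_j-\bar g_0\to0$, $\bar\gamma_j\to1$ and $\|\bar p_j\|/\|w\|\to1$. Since $\nu(\kappa)^T\bar p_0=-1-\kappa<0$, induction with (3.12) gives $\nu(\kappa)^T\bar p_j<0$ for $j\le k_0$. This settles $k\le k_0$.

Let $a$ be the least eigenvalue of $A$, and put $\Delta=\bar x_k-\bar x_0$. For $k\ge k_0$,

$$\nu(\kappa)^T\Delta\le Q(\bar x_k)-Q(\bar x_0)-\frac a2\|\Delta\|^2+\frac{|\kappa|\,\|\Delta\|}{\|w\|}\le Q(\bar x_{k_0})-Q(\bar x_0)+\frac{\kappa^2}{2a\|w\|^2}.$$

Each of the first $k_0$ steps lowers $Q$ by

$$\frac{1-\bar r_{j+1}^2}{2\bar p_j^TA\bar p_j}\ge\frac{1-\sigma^2}{4\|A\|\,\|w\|^2}.$$

So (3.13) holds if $k_0$ was chosen large enough in terms of $A$, $\sigma$ and $\kappa$.

*Step 2: leaving $R^n$.* Fix $r\in\mathcal I$ and $z=(u,\phi)$ with $\phi>0$ and $c=e^{-u}\cos\phi>1$. Take $z$ so small that $\gamma=e^{-2u}b(z,r)>0$, $\gamma r>-1$ and $r+e^u\cos\phi>0$. Then $\kappa_1=\gamma(r+1/c)>0$. Discard terms so that (3.13) holds for $\kappa=\gamma r$ and for $\kappa=\kappa_2:=c\kappa_1/(c-1)$. Define

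$$p_*=\frac w\gamma+r\frac{\bar g_0}{\|\bar g_0\|^2},\qquad g_*=c\,\nu(\kappa_1)+\ell e_{n+1}.$$

When $\|w\|$ is large we can choose $\ell>0$ so that $\|g_*\|=e^{-u}\|\bar g_0\|$. Then $g_*^Tp_*=-1$, and $(g_*,p_*)$ precedes $(\bar g_0,\bar p_0)$ in (3.12), with data $(z,r)$. Since $c\,\nu(\kappa_1)=\bar g_0+(c-1)\nu(\kappa_2)$, convexity of $Q$ and (3.13) show that $g_*$ is admissible.

The vector $\nu(\gamma r)$ is orthogonal to $p_*$. Add a multiple of $e_{n+1}$ to make it orthogonal to $g_*$ as well, and normalize it. This gives a unit vector $E_1$ with

$$\sup_{k\ge1}E_1^T(\bar x_k-\bar x_0)<0. \tag{3.14}$$

Put $E_2=e_{n+2}$ and $\hat p=p_*+g_*/\|g_*\|^2\ne0$. The vectors $E_1,E_2,\hat p$ are mutually orthogonal, and their span $\mathcal V$ is orthogonal to $g_*$.

*Step 3: shrinking the direction backwards.* Fix a small $h>0$. Define vectors $G_N=E_1,G_{N-1},\dots,G_1$ in the plane of $E_1$ and $E_2$ as follows. Let $(z_j,r_j)=(hz_+,r_+)$ if $\|G_j\|\ge1$, and $(z_j,r_j)=(hz_-,r_-)$ otherwise. Obtain $G_{j-1}$ by multiplying $G_j$ by $e^{-u_j}$ and rotating it through $\phi_j$ towards $E_1$ (either way if it is parallel to $E_1$).

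Then $G_j=E_1+O(h)$, uniformly in $j$ and $N$, and the two choices occur $\omega_\pm N+O(1)$ times. By (3.1), $\gamma_2\cdots\gamma_N\to\infty$ as $N\to\infty$. Fix $N$ with $\|\hat p\|/(\gamma_2\cdots\gamma_N)<\epsilon$.

Put $M=N+2$ and $(g_{N+1},p_{N+1})=(g_*,p_*)$. For large $\Lambda$ put

$$p_N=\hat p,\qquad g_N=\Lambda E_1-\hat p/\|\hat p\|^2.$$

This pair precedes $(g_*,p_*)$, with angle $\pi/2$ and slope ratio $0$. For $j=N,\dots,2$, define $p_{j-1}$ by (3.12). Choose $g_{j-1}\in\mathcal V$ with the length and the angle to $g_j$ prescribed by $z_j$, and with $g_{j-1}^Tp_{j-1}=-1$. By induction, this can be done so that

$$g_j/\Lambda\to G_j,\qquad p_j\to\hat p/(\gamma_{j+1}\cdots\gamma_N)\qquad(\Lambda\to\infty). \tag{3.15}$$

Indeed, the length and angle confine $g_{j-1}/\Lambda$ to a circle in $\mathcal V$, and the last condition confines it to a plane. The limiting circle crosses the limiting plane $\hat p^\perp$ transversally at $G_{j-1}$.

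Finally put $p_0=p_1+g_1/\|g_1\|^2$ and $g_0=-p_0/\|p_0\|^2$. Then $\phi_1=\pi/2$ and $r_1=0$, and (i) holds. For large $\Lambda$, (3.14) and (3.15) give (iii), with $\|p_0\|<\epsilon$.

*Step 4: proof of (ii).* For $j=k-1$ we have $g_k^Tp_j=r_k>-\bar\sigma$. For $k=N+1$ all the products vanish, because $g_*\perp\mathcal V$. For $k=M$ and $j\le N$, use $\bar g_0^T\hat p=r+e^u\cos\phi>0$ and the fact that $p_j$ tends to a positive multiple of $\hat p$.

Let $1\le j<k\le N$. The number $t=g_k^Tg_j/\|g_j\|^2$ is $1+O(h)$, so we may assume that $t>\bar\sigma$ and $\sigma t<\bar\sigma$. If $g_k^Tp_j>-\bar\sigma$, then (3.12) gives

$$g_k^Tp_{j-1}=\gamma_j^{-1}(g_k^Tp_j+t)+r_jt>-\bar\sigma.$$

Downward induction on $j$ completes the proof. □

**Lemma 3.5.** *If (C) fails, there is a $C^\infty$ uniformly convex function, quadratic outside a compact set, on which some run with $d_0=-g_0$ has $\inf\|g_k\|>0$.*

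*Proof.* Take the pairs of Lemma 3.4. Put $x_M=\bar x_0$ and $f_M=Q(\bar x_0)$. For numbers $t_j>0$ define

$$x_j=x_{j+1}-t_jp_j,\qquad f_j=f_{j+1}+\bar\sigma t_j,\qquad l_j(x)=f_j+g_j^T(x-x_j),$$

where the last definition includes $j=M$. These steps satisfy (2.2), because $\bar\sigma\ge\delta$. For $j<k\le M$, property (ii) gives

$$f_j-l_k(x_j)=\sum_{i=j}^{k-1}t_i(\bar\sigma+g_k^Tp_i)>0. \tag{3.16}$$

Suppose first that $g_0$ is admissible. Take $t_j=t^{j+1}$ with $t>0$ small. For $j<k\le M$ we then have

$$f_k-l_j(x_k)=(1-\bar\sigma)t_j+o(t_j)>0,\qquad f_j-Q(x_j)=f_j-l_M(x_j)-O(t_j^2)>0, \tag{3.17}$$

and admissibility gives

$$\sup_{k\ge1}\,[\,l_j(\bar x_k)-Q(\bar x_k)\,]<0. \tag{3.18}$$

If $g_0$ is not admissible, keep these $t_j$ for $j\ge1$. Let $\mathcal K$ be the set of points within distance one of $\{Q\le Q(\bar x_0)\}$. For small $t$ it contains all the points after $x_0$, and $f_1\le f_M+1$. Take $t_0=\Delta/\|p_0\|$, where $(1-\bar\sigma)\Delta=1+\operatorname{diam}\mathcal K$. Since $\|g_0\|=1/\|p_0\|$,

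$$l_0\le f_1-1/\|p_0\|\ \text{ on }\mathcal K,\qquad f_0\ge\bar\sigma\Delta/\|p_0\|,\qquad\|x_0-x_1\|=\Delta.$$

The set $\mathcal K$ does not depend on the $\epsilon$ of Lemma 3.4. If that $\epsilon$ is small, the strict inequalities in (3.17) and (3.18) therefore hold for $j=0$ too.

In both cases put $q_j=l_j+\epsilon_1\|x-x_j\|^2$ for $j<M$, with $\epsilon_1>0$ small. Among $Q,q_0,\dots,q_{M-1}$, the function $q_j$ is the largest at $x_j$. The function $Q$ is the largest at every $\bar x_k$ and outside a compact set. By (3.16)–(3.18), all these margins exceed some $2\epsilon_2>0$.

Let $f(x)$ be the expectation of

$$\max\{Q(x)+X,\ q_0(x)+X_0,\ \dots,\ q_{M-1}(x)+X_{M-1}\},$$

where the $X$'s are independent and have a smooth even density supported in $[-\epsilon_2,\epsilon_2]$. Then $f$ is $C^\infty$ and uniformly convex. It equals $q_j$ near $x_j$, and it equals $Q$ near each $\bar x_k$ and outside a compact set. Hence $x_0,\dots,x_{M-1},\bar x_0,\bar x_1,\dots$ is a run on $f$, and $d_0=-g_0$ by (i). □

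We can now state the main result.

**Theorem 3.6.** *Let $0\le\sigma<1$ and $0<\delta\le(1-\sigma)/2$, and let the formula $b$ satisfy Assumption (B). The following statements, in which the dimension is arbitrary, are equivalent.*

(a) *The formula satisfies Condition (C).*

(b) *Every run on a function satisfying Assumption (A) has $g_k\to0$.*

(c) *Every run on a strictly convex quadratic, from any initial descent direction, has $\liminf\|g_k\|=0$.*

(d) *Every run with $d_0=-g_0$ on a $C^\infty$ uniformly convex function with Lipschitz gradient has $\liminf\|g_k\|=0$.*

*They hold if $m<1$ and fail if $m>1$. If $m=1$, they hold exactly when $\psi(u,\phi)\le\theta u$ for some real $\theta$ and all $(u,\phi)$.*

*Proof.* Theorem 2.3 shows that (a) implies (b), and (b) implies (c) and (d). If (a) fails, then (c) fails by Lemma 3.3 and (d) fails by Lemma 3.5. The last assertions follow from (B2) and (B3). □

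The arbitrary initial direction in (c) is essential: for $\sigma=0$ and $d_0=-g_0$, every formula satisfying (B1) terminates on quadratics. For $\sigma=0$ the counterexamples use exact line searches. For $\sigma>0$ they use particular strong Wolfe steps. Their dimension depends on the formula.

Finally, the requirement $m<1$ cannot be removed from the complexity bound.

**Theorem 3.7.** *Under the hypotheses of Theorem 3.6, let $m\ge1$. There is $c>0$ such that, for every large $D_0$, the algorithm can take $cD_0$ steps on $\frac12\|x\|^2$ in $R^2$ without halving $F_0$. Consequently, a formula satisfying (B) and $|b|\le K'e^{K'|u|}$ obeys (2.8) for all initial directions if and only if $m<1$.*

*Proof.* Take $\|x_0\|=1$ and a fixed $r$ with $b_0(r)\ge1$. Then $D_0\asymp1/\tau_0$. While $\|x_k\|\ge1/2$ and $\tau_k$ is small, (B2) and (3.7) give $1/\tau_{k+1}\ge1/\tau_k-C_2$ for a constant $C_2>0$. Hence $\tau_k\le2\tau_0$ for $k\le1/(2C_2\tau_0)$. Each of these steps lowers $Q$ by $O(\tau_0^2)$, so the total decrease is $O(\tau_0)$. This contradicts (2.8) for large $D_0$. The converse is Theorem 2.4. □

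## 4 Applications to Particular Formulas

Table 1 applies Theorems 2.4 and 3.6 to the direction (1.2), with $2\delta+\sigma\le1$ and any $\epsilon>0$. All the formulas satisfy Assumption (B). The entries follow from $b^{PRP}=u+O(|z|^2)$.

Table 1: Behavior on convex functions satisfying Assumption (A)

| Formula | $m$ | $\psi$ | Conclusion |
|---|---|---|---|
| HZPR, CG-DESCENT, DPR, PRP, HS | $0$ | | Theorem 2.4 applies |
| $(1-c)b^{FR}+c\,b^{PRP}$, $0<c<2$ | $1-c$ | | Theorem 2.4 applies |
| $b^{FR}$, $\max\{b^{FR},b^{PRP}\}$ | $1$ | $2u$ | converges |
| $b^{FR}+\epsilon\,b^{PRP}\cos\phi$ | $1$ | $(2+\epsilon)u$ | converges |
| $b^{FR}+\epsilon\max\{0,b^{PRP}\cos\phi\}$ | $1$ | $2u+\epsilon\max\{0,u\}$ | can fail |
| $(1+\epsilon)b^{FR}-\epsilon\,b^{PRP}$ | $1+\epsilon$ | | can fail |
| $b^{DY}$, $\sigma>0$ | $1/(1-\sigma)$ | | can fail |

The criterion gives rules for building hybrids. Among formulas satisfying (B2), Condition (C) is preserved by convex combinations, by truncating the whole formula at zero, and by taking the minimum with any other formula. The last two operations are those used in [19]. It is not preserved by maxima: the fifth row is the maximum of $b^{FR}$ and the fourth row, both of which converge. The last row shows that the projection itself can destroy convergence, since the unprojected Dai-Yuan direction is, after rescaling, the convergent projected FR direction.

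Theorem 3.6 does not classify formulas that use $\|d_{k-1}\|$ or the step length, or formulas that violate Assumption (B).
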